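# Fitting Mixed Models with the Fewest Adaptive Gauss–Hermite Points: Sharp Thresholds for Logistic Random Intercepts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many points adaptive Gauss–Hermite quadrature needs for valid inference in a mixed model with $M$ groups of size $m$. With $k$ points, each group's likelihood is known to have relative error $O_p(m^{-r})$, where $r=\lfloor (k+2)/3\rfloor$. We prove that, for fixed $k$ and $M,m\to\infty$, the error this causes in the maximum likelihood estimator is $O_p(m^{-r-1})$. The result covers Gaussian random effects of any fixed dimension and a class of log-concave likelihoods that includes the logistic and Poisson. Covariates are bounded and i.i.d., and those multiplying the random effects take finitely many values.

For the logistic random intercept model we prove a matching lower bound, for every $k$, every coordinate and almost every true parameter. In that model, Wald intervals have the correct limiting coverage if and only if $M=o(m^{2r+1})$ for within-group coefficients, and if and only if $M=o(m^{2r+2})$ for group-level coefficients and the variance. We also give versions for unequal group sizes. When $M\asymp m^\alpha$ with $\alpha\ge2$ and all parameters are of interest, the recommendation of Stringer and Bilodeau (2022) can be lowered in this model by at most two points, and is sometimes one point too small.

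## 1 Introduction

A generalized linear mixed model (GLMM) describes grouped data through an unobserved random effect for each group. Its marginal likelihood is a product of integrals, which are commonly replaced by adaptive Gauss–Hermite quadrature (AQ; Naylor and Smith, 1982; Pinheiro and Bates, 1995). The analyst must choose the number $k$ of points per dimension, with $k=1$ giving the Laplace approximation.

The error in the likelihood is well understood. For a group of size $m$, the relative error is $O_p(m^{-r})$ with $r=\lfloor(k+2)/3\rfloor$ (Jin and Andersson, 2020; Bilodeau et al., 2021), and Bilodeau et al. (2023) show that this is attained for $k=1$. For a fixed number of groups, of sizes $m_1,\dots,m_M$, Stringer and Bilodeau (2022) bound the error in the log-likelihood by a multiple of

$$S_r=\sum_{i=1}^M m_i^{-r}.$$

They compare the error for the smallest group, of size $m$, with $M^{-1/2}$, and recommend at least

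$$k(M,m)=\lceil (3/2)\log_m M-2\rceil$$

points. This uses the error in the likelihood as a proxy for the error in the estimator. It leaves open whether so many points are necessary, or sufficient, for inference.

Less is known about the estimator. Vonesh (1996) gave the rate $\max(M^{-1/2},m^{-1})$ for the Laplace approximation. Bianconcini (2014) stated the rate $\max(M^{-1/2},m^{-\lfloor k/3+1\rfloor})$ for AQ, based on a likelihood rate of Liu and Pierce (1994) that Jin and Andersson (2020) later corrected. Stringer, Bilodeau and Tang, in a revision of the 2022 paper, derive upper bounds for the estimator from bounds on the likelihood. Griebel et al. (2019) give sufficient conditions when the number of points grows with the sample size.

The closest work is that of Ogden (2017), who identified the error in the *score* as the relevant quantity. For the scale parameter of a binary random intercept model, she showed that the Laplace approximation suffices when $M=o(m^4)$. All of these results on estimators are upper bounds, and we know of no matching lower bound for general $k$.

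We make two contributions. The first is an upper bound on the error in the estimator, which for equal group sizes is a full order smaller than the error in the likelihood (Theorem 1). It extends Ogden's finding to every $k$, to regression coefficients, to vector random effects and to unequal groups. It assumes Gaussian random effects, a smooth log-concave likelihood, bounded i.i.d. covariates with a finitely supported random effects design, and groups that are mostly large.

The second is a lower bound showing that nothing more can be gained (Theorem 2). It holds in the logistic random intercept model for every covariate distribution allowed by Theorem 1. With $n=\sum_i m_i$, and under mild balance conditions on the group sizes, the conclusion is:

> In the logistic random intercept model with all group sizes growing, for fixed $k$ and almost every true parameter, AQ gives asymptotically valid Wald intervals for within-group coefficients if and only if $S_r=o(\sqrt n)$. It does so for group-level coefficients and the variance if and only if $S_{r+1}=o(\sqrt M)$.

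## 2 Preliminaries

### 2.1 Generalized Linear Mixed Models

For $i\in[M]$ and $j\in[m_i]$, conditionally on the covariates, let

$$y_{ij}\mid U_i\overset{\text{ind.}}{\sim} f(\cdot\mid\eta_{ij}),\qquad \eta_{ij}=x_{ij}^{\mathrm T}\beta+v_{ij}^{\mathrm T}U_i,\qquad U_i\overset{\text{ind.}}{\sim}\mathrm N_p(\Gamma z_i,\Sigma).\tag{1}$$

The covariates $x_{ij}$ and $v_{ij}$ are recorded for each observation, and $z_i$ for each group. We call $\beta$ the within-group coefficients and $\psi=(\Gamma,\Sigma)$ the group-level parameters. The true value $\theta^*$ of $\theta=(\beta,\psi)$ is interior to $\Theta=\Theta_\beta\times\Theta_\psi$, a compact convex set on which $\Sigma$ is positive definite. Write $\Omega=\Sigma^{-1}$.

Let $\lambda(y,\eta)=\log f(y\mid\eta)$, and let $g_i(\cdot\,;\psi)$ be the density of $U_i$. The joint log-likelihood and marginal likelihood of group $i$ are

$$\ell_i(u;\theta)=\sum_j\lambda(y_{ij},x_{ij}^{\mathrm T}\beta+v_{ij}^{\mathrm T}u)+\log g_i(u;\psi),\qquad \pi_i(\theta)=\int e^{\ell_i(u;\theta)}\,\mathrm du.$$

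The *logistic random intercept model* is the case $p=1$, $v_{ij}=1$ and $\lambda(y,\eta)=y\eta-b(\eta)$, where $y\in\{0,1\}$ and $b(\eta)=\log(1+e^\eta)$. In this model the first coordinate of $z_i$ is $1$, and we write $U_i\sim\mathrm N(\gamma^{\mathrm T}z_i,\sigma^2)$.

### 2.2 Adaptive Gauss–Hermite Quadrature

Let $\zeta$ range over the $k^p$ nodes of the product Gauss–Hermite rule. Its weights $\omega(\zeta)>0$ integrate $P(\zeta)e^{-|\zeta|^2/2}$ exactly whenever $P$ is a polynomial of degree at most $2k-1$ in each coordinate. Let $\hat u_i$ maximize $\ell_i(\cdot\,;\theta)$, let $H_i=-\partial_u^2\ell_i(\hat u_i;\theta)$, and let $L_i$ be the lower Cholesky factor of $H_i^{-1}$. The AQ approximation is

$$\tilde\pi_i(\theta)=\det(L_i)\sum_\zeta\omega(\zeta)\exp\{\ell_i(\hat u_i+L_i\zeta;\theta)\}.\tag{2}$$

The nodes move with the mode, so Eq. (2) is unchanged if the model is rewritten with mean-zero random effects.

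Let $\hat\theta$ and $\tilde\theta$ be global maximizers over $\Theta$ of $\pi=\prod_i\pi_i$ and $\tilde\pi=\prod_i\tilde\pi_i$. An *AQ interval* is a Wald interval centred at a coordinate of $\tilde\theta$, with standard error taken from $\{-\partial_\theta^2\log\tilde\pi(\tilde\theta)\}^{-1}$. It is *valid* if its coverage converges to the nominal level. Throughout, $k$ is fixed and $r=\lfloor(k+2)/3\rfloor$. Limits are taken as $M\to\infty$, with the group sizes allowed to depend on $M$.

## 3 Theoretical Guarantees

### 3.1 Error Incurred by the Estimator

The assumptions are stated in Appendix A, and the proofs are in Appendix B.

**Theorem 1.** *Under Assumptions 1–3:*

(a) $\tilde\beta-\hat\beta=O_p(S_r/n)$ *and* $\tilde\psi-\hat\psi=O_p(S_{r+1}/M)$. *If every group has size $m$, then* $\tilde\theta-\hat\theta=O_p(m^{-r-1})$.

(b) *The AQ intervals for the coordinates of $\beta$ are valid if $S_r=o(\sqrt n)$. Those for the coordinates of $\psi$ are valid if $S_{r+1}=o(\sqrt M)$.*

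**Remark 1.** The extra order has a different source for each type of parameter. Changing $\psi$ alters the shape of the integrand only at relative order $1/m$, so the leading quadrature error does not depend on $\psi$. This is the cancellation that Tierney and Kadane (1986) exploited in ratios of integrals. Changing $\beta$ can alter the leading error, but each group carries information of order $m$ about $\beta$. ◁

**Remark 2.** No upper limit is placed on the growth of $M$ in part (a), and a vanishing proportion of the groups may be singletons. The two scalings $\sqrt n$ and $\sqrt M$ for the exact estimator are known (Nie, 2007; Jiang et al., 2022). We derive them under our assumptions in the course of the proof. ◁

### 3.2 A Matching Lower Bound

The ratio $\tau_M=MS_r/(nS_{r+1})$ lies in $(0,1]$ by Chebyshev's sum inequality. It equals $1$ for equal group sizes, and always converges along a subsequence.

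**Theorem 2.** *Consider the logistic random intercept model under Assumptions 2 and 3. Suppose that $\min_i m_i\to\infty$ and that $\tau_M$ converges. There are real-analytic vector functions $B_\beta$ and $B_\psi$ of $\theta^*$, all of whose coordinates are nonzero outside a closed Lebesgue-null set $\mathcal N$, with the following properties.*

(a) *The estimators satisfy*

$$\sqrt n\,(\tilde\beta-\hat\beta)=\frac{S_r}{\sqrt n}\{B_\beta+o_p(1)\}+o_p(1),\qquad \sqrt M\,(\tilde\psi-\hat\psi)=\frac{S_{r+1}}{\sqrt M}\{B_\psi+o_p(1)\}+o_p(1).$$

*If every group has size $m$, then $m^{r+1}(\tilde\theta-\hat\theta)\to(B_\beta,B_\psi)$ in probability.*

(b) *Let $\theta^*\notin\mathcal N$. The AQ interval for any coordinate of $\beta$ is valid if and only if $S_r/\sqrt n\to0$, and its coverage tends to zero if $S_r/\sqrt n\to\infty$. The same holds for any coordinate of $\psi$, with $S_{r+1}/\sqrt M$ in place of $S_r/\sqrt n$.*

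**Remark 3.** A lower bound on the error in the integral would not imply Theorem 2, because the leading error can drop out of the score. This happens in the Poisson random intercept model, where $\tilde\beta-\hat\beta=O_p(S_{r+1}/n)$. The main task in the proof is to exclude such cancellation in the logistic model for every $k$. ◁

**Remark 4.** For $k=1$, we have $B_\beta=\beta^*+O(|\beta^*|^2)$ as $\beta^*\to0$. To leading order, with equal group sizes, the Laplace approximation therefore inflates small within-group coefficients by the factor $1+m^{-2}$, whatever the variance and the covariate distribution. ◁

Remarks 3 and 4 are verified in Appendix B.5.

### 3.3 Selecting $k$

For groups of equal size $m$, the two conditions become

$$M=o(m^{2r+1})\quad\text{for }\beta,\qquad\qquad M=o(m^{2r+2})\quad\text{for }\psi.$$

The smallest $k$ with a given value of $r$ is $3r-2$. Taking the union of the null sets over $k$ gives the exact number of points.

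**Corollary 1.** *In the logistic random intercept model under Assumption 2, let every group have size $m$, with $M\asymp m^\alpha$ for some $\alpha\ge2$. For almost every $\theta^*$, the AQ interval for a coordinate of $\beta$ is valid if and only if $k\ge k_\beta$, and that for a coordinate of $\psi$ is valid if and only if $k\ge k_\psi$, where*

$$k_\beta=3\left\lfloor\frac{\alpha+1}{2}\right\rfloor-2,\qquad k_\psi=3\left\lfloor\frac\alpha2\right\rfloor-2.$$

For $0<\alpha<2$, the Laplace approximation suffices by Theorem 1.

## 4 Comparison to Previous Recommendations

Table 1 compares Corollary 1 with $k(M,m)=\lceil3\alpha/2-2\rceil$.

**Table 1:** Recommended and minimal numbers of points when $M=m^\alpha$.

| $\alpha$ | 2.5 | 2.9 | 3.2 | 3.9 | 4.9 | 5.2 | 5.9 |
|---|---|---|---|---|---|---|---|
| $k(M,m)$ | 2 | 3 | 3 | 4 | 6 | 6 | 7 |
| $k_\beta$ | 1 | 1 | 4 | 4 | 4 | 7 | 7 |
| $k_\psi$ | 1 | 1 | 1 | 1 | 4 | 4 | 4 |

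For every $\alpha\ge2$,

$$-1\le k(M,m)-k_\beta\le2,\qquad 0\le k(M,m)-k_\psi\le3.$$

The coefficient $3/2$ in the recommendation is therefore optimal. At most two points can be saved if all parameters are of interest, and at most three if only $\psi$ is.

The recommendation can also be too small. If $2j+1<\alpha\le2j+4/3$ for an integer $j\ge1$, then $k(M,m)=3j$. For almost every $\theta^*$, the resulting coverage for each within-group coefficient tends to zero. The shortfall arises because the formula for $k(M,m)$ ignores the floor in $r$. The underlying criterion $M\le m^{2r}$ is sufficient by Theorem 1, although $M$ may exceed it by any factor $o(m)$.

Stringer and Bilodeau (2022) advise against the Laplace approximation when $M>m^2$. For $\beta$ the exact threshold is $M\asymp m^3$. For the variance it is $M\asymp m^4$, so the sufficient condition found by Ogden (2017) is also necessary in our setting, and it does not carry over to within-group coefficients. The exponent stated by Bianconcini (2014) equals the exact exponent $r+1$ when $k$ is divisible by three, and is smaller by one otherwise.

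Finally, the smallest group need not determine $k$. Suppose that $o(\sqrt M)$ groups are singletons and the others have size $m$, with $M=o(m^3)$. The recommendation is then $k(M,1)=\infty$, while Theorem 1 shows that $k=1$ gives valid intervals for all parameters.

## 5 Discussion

We have bounded the effect of AQ on the maximum likelihood estimator in a class of GLMMs, shown that the bound is attained in the logistic random intercept model, and deduced the least number of points that gives valid inference there.

These are asymptotic statements for fixed $k$. The constants depend on $\theta^*$, so the thresholds do not certify a choice of $k$ for a particular dataset with small groups. The lower bound requires all group sizes to grow and concerns the Gauss–Hermite rule in Eq. (2). Non-Gaussian random effects and the probit link are outside our assumptions.

## A Assumptions

Write $\lambda'=\partial_\eta\lambda$ and $w=-\partial_\eta^2\lambda$.

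**Assumption 1.** *The function $\lambda$ is infinitely differentiable in $\eta$, with $w>0$ and $|\partial_\eta^\nu w|\le C_\nu w$ for every $\nu\ge1$, uniformly in $(y,\eta)$. When $y\sim f(\cdot\mid\eta)$, for every $q\ge1$,*

$$\mathrm E\lambda'=0,\qquad \mathrm E(\lambda')^2=\mathrm Ew\ge ce^{-C|\eta|},\qquad \mathrm E(|\lambda'|^q+w^q)\le C_qe^{C_q|\eta|},$$

*where the constants are positive and do not depend on $\eta$.*

This holds for logistic responses, where each derivative of $w=b''$ is $w$ times a polynomial in $b'\in(0,1)$. It also holds for Poisson responses, where $w=e^\eta$, and for Weibull proportional hazards with known shape $a$, where $w=y^ae^\eta$.

**Assumption 2.** *The vectors $d_{ij}=(x_{ij},v_{ij})$ are i.i.d. and independent of the i.i.d. pairs $(z_i,U_i)$. Both $d_{ij}$ and $z_i$ are bounded and have positive definite second moment matrices. The vector $v_{ij}$ takes finitely many values.*

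**Assumption 3.** *The group sizes satisfy $M^{-1}\sum_im_i^{-1}\to0$ and $\max_im_i/n\to0$.*

The first condition implies $M/n\to0$.

## B Proofs

The letters $c$ and $C$ denote positive constants that may change between occurrences. They do not depend on the group sizes, the data or $\theta\in\Theta$. Assumption 1 gives

$$w(y,\eta')\le e^{C|\eta'-\eta|}\,w(y,\eta)\quad\text{for all }y,\eta,\eta'.\tag{3}$$

### B.1 A Single Group

We drop the index $i$ and consider a group of size $m$. Since $-\partial_u^2\ell\succeq\Omega\succeq cI$, the mode $\hat u(\theta)$ is unique and smooth in $\theta$. Let $\hat w_j=w(y_j,x_j^{\mathrm T}\beta+v_j^{\mathrm T}\hat u)$, so that $H=\sum_j\hat w_jv_jv_j^{\mathrm T}+\Omega$. Implicit differentiation gives

$$\partial_\beta\hat u=-H^{-1}\sum_j\hat w_jv_jx_j^{\mathrm T},\qquad \partial_\psi\hat u=H^{-1}(\partial_\psi\partial_u\log g)(\hat u;\psi).\tag{4}$$

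Our bounds will be polynomial in the random variable

$$K=\sup_{\theta\in\Theta}\Big\{1+|\hat u|+m^{-1}\sum_j\hat w_j+m\|H^{-1}\|\Big\}.$$

**Lemma 1.**

(a) $\|\partial_\beta\hat u\|\le C$.

(b) *As $m\to\infty$, $\sup_\psi|\hat u(\beta^*,\psi)-U|\to0$ in probability. On an event $\mathcal E$ whose probability tends to one, $m^{-1}\sum_j\hat w_jd_jd_j^{\mathrm T}\succeq ce^{-C|U|}I$ for all $\theta\in\Theta$.*

(c) $\sup_{m\ge1}\mathrm EK^q<\infty$ *for every $q\ge1$.*

*Proof.* Put $H_0=H-\Omega$, and first suppose that it is invertible. For a set $S$ of $p$ observations, let $V_S$ and $X_S$ have rows $v_j^{\mathrm T}$ and $x_j^{\mathrm T}$, $j\in S$. By Cramer's rule and the Cauchy–Binet formula, $H_0^{-1}\sum_j\hat w_jv_jx_j^{\mathrm T}$ is a convex combination of the matrices $V_S^{-1}X_S$ with $V_S$ invertible (see Ben-Tal and Teboulle, 1990). These matrices are uniformly bounded by Assumption 2. Since $H^{-1}H_0=I-H^{-1}\Omega$ is also bounded, (a) follows. If $H_0$ is singular, append $p$ linearly independent support points of $v$, with $x=0$, and let their weights tend to zero.

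Let $w_j^*$ and $\lambda_j'$ be evaluated at the true linear predictors, and put

$$T=\Big|\sum_j\lambda_j'v_j\Big|+C(1+|U|).$$

Here $C\ge1$ is chosen so that $T\ge|\partial_u\ell(U;\beta^*,\psi)|$ for all $\psi$. By Assumptions 1 and 2, $\mathrm E(w_j^*d_jd_j^{\mathrm T}\mid U)\succeq2\chi I$ for some $\chi=ce^{-C|U|}$. By Eq. (3), there is $c_1>0$ such that the weights at $(u,\beta^*)$ are at least $c_1w_j^*$ whenever $|u-U|\le1$. Define

$$\mathcal E=\Big\{m^{-1}\sum_jw_j^*d_jd_j^{\mathrm T}\succeq\chi I,\quad T\le c_1\chi m/2\Big\}.$$

The Marcinkiewicz–Zygmund and Markov inequalities give $P(\mathcal E^c\mid U)\le C_qe^{C_q|U|}m^{-q}$ for every $q$. Since $U$ has all exponential moments, $P(\mathcal E^c)=O(m^{-q})$ for every $q$.

On $\mathcal E$, the function $\ell(\cdot\,;\beta^*,\psi)$ has curvature at least $c_1\chi m$ in the unit ball around $U$. By concavity, it decreases along every ray from $U$ beyond distance $T/(c_1\chi m)\le1/2$. Hence

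$$|\hat u(\beta^*,\psi)-U|\le T/(c_1\chi m)=O_p(m^{-1/2}).$$

By (a), $|\hat u(\theta)-U|\le C$ on $\mathcal E$ for all $\theta$, so $c\le\hat w_j/w_j^*\le C$. This proves (b). It also gives $K\le C(1+|U|+m^{-1}\sum_jw_j^*+\chi^{-1})$ on $\mathcal E$, and every moment of this bound is bounded in $m$.

A cruder bound suffices off $\mathcal E$. Strong concavity gives $|\hat u(\beta^*,\psi)-U|\le CT$ and $m\|H^{-1}\|\le Cm$. Suppressing $y$, Eq. (3) implies

$$w(\eta)\le C\{w(\eta_0)+R(\eta_0,\eta)\},\qquad R(\eta_0,\eta)=\int_{\eta_0}^{\eta}(\eta-s)w(s)\,\mathrm ds.$$

Indeed, the first term suffices if $|\eta-\eta_0|\le1$, and otherwise the unit interval next to $\eta$ contributes at least $cw(\eta)$ to $R$.

Take $\eta_0$ and $\eta$ to be the linear predictors at $(U,\beta^*)$ and $(\hat u(\beta^*,\psi),\beta^*)$. Taylor's formula and $\ell(\hat u)\ge\ell(U)$ give $\sum_jR_j\le T|\hat u-U|\le CT^2$. Using (a) to vary $\beta$, we obtain $K\le C(m+T^2+\sum_jw_j^*)$. Every moment of this bound grows at most polynomially in $m$. The Cauchy–Schwarz inequality and the bound on $P(\mathcal E^c)$ now prove (c). □

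We next write both likelihoods in a form that can be differentiated. Treat $\varepsilon$ and $\xi=(u,\beta,\Lambda)$, with $\Lambda\succ0$, as free variables, and define

$$J_\xi(t)=\frac1m\sum_jw\{y_j,x_j^{\mathrm T}\beta+v_j^{\mathrm T}(u+t)\}v_jv_j^{\mathrm T}+\Lambda,\qquad G(t)=\int_0^1(1-s)\,t^{\mathrm T}J_\xi(s\varepsilon t)\,t\,\mathrm ds.$$

With $A$ the lower Cholesky factor of $J_\xi(0)^{-1}$, put

$$Z(\varepsilon,\xi)=\log\int e^{-G(t)}\,\mathrm dt,\qquad \tilde Z(\varepsilon,\xi)=\log\Big\{\det(A)\sum_\zeta\omega(\zeta)e^{-G(A\zeta)}\Big\}.$$

At $\varepsilon=m^{-1/2}$ and $\xi=\xi(\theta)=(\hat u,\beta,\Omega/m)$, Taylor's formula gives $\ell(\hat u+\varepsilon t;\theta)=\ell(\hat u;\theta)-G(t)$. Therefore

$$\log\pi_i=\ell(\hat u;\theta)+p\log\varepsilon+Z,\qquad \log\tilde\pi_i=\ell(\hat u;\theta)+p\log\varepsilon+\tilde Z.\tag{5}$$

As a Taylor series in $\varepsilon$, $G(A\zeta)=|\zeta|^2/2+\sum_{\nu\ge3}\varepsilon^{\nu-2}T_\nu(\zeta)$, where $T_\nu$ is a homogeneous polynomial of degree $\nu$. Define polynomials $P_l$ by the formal identity

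$$\exp\Big\{-\sum_{\nu\ge3}\varepsilon^{\nu-2}T_\nu\Big\}=\sum_{l\ge0}\varepsilon^lP_l.$$

Each $P_l$ has degree at most $3l$ and the same parity as $l$. For a polynomial $P$, let

$$\operatorname{Err}(P)=(2\pi)^{-p/2}\Big\{\sum_\zeta\omega(\zeta)P(\zeta)e^{-|\zeta|^2/2}-\int P(\zeta)e^{-|\zeta|^2/2}\,\mathrm d\zeta\Big\},$$

and set $F(\xi)=\operatorname{Err}(P_{2r})$. This is a fixed smooth function of $J_\xi(0)\succ0$ and finitely many derivatives of $J_\xi$ at zero.

**Lemma 2.** *At $\xi=\xi(\theta)$ and $|\varepsilon|\le m^{-1/2}$, every partial derivative of $Z$ or $\tilde Z$ of fixed positive order is $O(K^C)$. For every partial derivative $\partial$ in $\xi$ of order at most two,*

$$\partial(\tilde Z-Z)=\varepsilon^{2r}\,\partial F+O(K^C|\varepsilon|^{2r+1}),\qquad \partial F=O(K^C).$$

*Proof.* The eigenvalues of $J_\xi(0)=H/m$ lie in $[K^{-1},CK]$. By Eq. (3),

$$G(t)\ge\frac{c|t|^2}{K(1+|t|)}\quad\text{for all }t,\qquad G(t)\le CK|t|^2\quad\text{for }|t|\le1.$$

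By Assumption 1, a derivative of $G$ of order $\nu$ in $(\varepsilon,u,\beta)$ is bounded by $C(1+|t|)^\nu G$. The variable $\Lambda$ enters only through $t^{\mathrm T}\Lambda t/2$. Each derivative of $e^{-G}$ is thus bounded by $C(1+|t|)^Ce^{-G/2}$, whose integral is $O(K^C)$. These bounds hold locally uniformly, which justifies differentiation under the integral. Since $\int e^{-G}\ge cK^{-p/2}$, the claim for $Z$ follows.

For $\tilde Z$, we have $|\varepsilon A\zeta|\le\|H^{-1}\|^{1/2}|\zeta|\le C$ at every node. All weights occurring in $G(A\zeta)$ are therefore within a constant factor of $\hat w_j$. It follows that $G(A\zeta)\le C$, so the quadrature sum is bounded below, and that all derivatives of $G$ in $(t,\varepsilon,\xi)$ are $O(K^C)$ at $t=A\zeta$. A Cholesky factor is computed by arithmetic operations and square roots of pivots that lie between the extreme eigenvalues. Hence $A$, $A^{-1}$ and the derivatives of $A$ are $O(K^C)$, and the chain rule gives the claim for $\tilde Z$.

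Finally, $\operatorname{Err}(P_l)=0$ for odd $l$ by symmetry. It also vanishes for even $l\le2r-2$, because then $3l\le6r-6\le2k-2$. Substituting $t=A\zeta$ in $Z$ shows that, for every $\xi$, the Taylor series of $\tilde Z-Z$ in $\varepsilon$ begins with $F(\xi)\varepsilon^{2r}$. Differentiate these Taylor coefficients in $\xi$, and apply Taylor's theorem in $\varepsilon$ with the derivative bounds just proved. □

By Eq. (4) and one further differentiation, the first and second derivatives of $\xi(\theta)$ are $O(K^C)$. Those involving $\psi$ are $O(K^C/m)$, since $\|H^{-1}\|\le K/m$ and the total derivatives of $H$ are $O(mK^C)$. Writing $e_i=\log\tilde\pi_i-\log\pi_i$, Lemma 2 gives, uniformly on $\Theta$,

$$\partial_\beta e_i=O(K^Cm^{-r}),\qquad \partial_\psi e_i=O(K^Cm^{-r-1}).\tag{6}$$

Let $\mathcal L_i$ stand for either $\log\pi_i$ or $\log\tilde\pi_i$. Differentiating Eq. (5), and using $\partial_u\ell(\hat u;\theta)=0$, gives

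$$\begin{aligned}
-\partial_\beta^2\mathcal L_i&=\sum_j\hat w_jx_jx_j^{\mathrm T}-\Big(\sum_j\hat w_jx_jv_j^{\mathrm T}\Big)H^{-1}\Big(\sum_j\hat w_jv_jx_j^{\mathrm T}\Big)+O(K^C),\\
\partial_\psi^\nu\mathcal L_i&=(\partial_\psi^\nu\log g)(\hat u;\psi)+O(K^C/m),\qquad\nu=1,2,\\
\partial_\beta\partial_\psi\mathcal L_i&=(\partial_u\partial_\psi\log g)(\hat u;\psi)\,\partial_\beta\hat u+O(K^C/m).
\end{aligned}\tag{7}$$

### B.2 Averaging over Groups

Call a group quantity $X(\theta)$ *stable* if $\sup_\Theta|X|\le CK^C$ and there is a function $X^\infty$ of $(U,z)$ such that

$$\sup_{|\theta-\theta^*|\le\delta}|X(\theta)-X^\infty|\to0\quad\text{in probability as }m\to\infty\text{ and }\delta\to0.$$

**Lemma 3.** *Let $X$ be stable. Let $t_i\ge0$ be deterministic weights with $\sum_it_i=1$ and $\sum_{i:m_i\le m_0}t_i\to0$ for every fixed $m_0$. For any $\delta_M\to0$,*

$$\mathrm E\sup_{|\theta-\theta^*|\le\delta_M}\Big|\sum_it_iX_i(\theta)-\mathrm EX^\infty\Big|\le o(1)+C\Big(\sum_it_i^2\Big)^{1/2}.$$

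*Proof.* By Lemma 1(c), $X^\infty$ is square integrable and the convergence in the definition of stability also holds in $L^1$. Replacing each $X_i(\theta)$ by $X_i^\infty$ therefore costs $o(1)$. The $X_i^\infty$ are i.i.d., so their weighted average has variance at most $C\sum_it_i^2$. □

By Lemma 1(a,b), $\hat u$ is stable with limit $U$. Consider an average over $j$ of a derivative of $w$, evaluated at the mode, times a monomial in $d_j$. By Assumption 1 and the law of large numbers given $U$, it is stable. Its limit is the corresponding conditional expectation at the true linear predictor.

In particular, let $\mathcal J=\mathrm E(w_j^*d_jd_j^{\mathrm T}\mid U)$, partitioned according to $(x,v)$, and define

$$\begin{aligned}
I_\beta&=\mathrm E(\mathcal J_{xx}-\mathcal J_{xv}\mathcal J_{vv}^{-1}\mathcal J_{vx}),\\
I_\psi&=-\mathrm E\,\partial_\psi^2\log g(U;\psi^*),\\
I_{\psi\beta}&=\mathrm E\{(\partial_u\partial_\psi\log g)(U;\psi^*)\,\mathcal J_{vv}^{-1}\mathcal J_{vx}\}.
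\end{aligned}$$

The first two matrices are positive definite by Assumption 2. By Assumption 3, Lemma 3 applies with weights $m_i/n$ and with weights $1/M$, and in both cases $\sum_it_i^2\to0$. For $\mathcal L=\sum_i\mathcal L_i$, Eq. (7) therefore gives

$$-n^{-1}\partial_\beta^2\mathcal L\to I_\beta,\qquad -M^{-1}\partial_\psi^2\mathcal L\to I_\psi,\qquad -M^{-1}\partial_\beta\partial_\psi\mathcal L\to I_{\psi\beta}.\tag{8}$$

The convergence is in $L^1$, uniformly on any shrinking neighbourhood of $\theta^*$, for both the exact and the approximate likelihood.

### B.3 Proof of Theorem 1

*The exact score.* The function $\lambda$ is concave, $\lambda'$ and $w$ grow at most exponentially in $\eta$, and $g$ is Gaussian. We may therefore differentiate $\pi_i$ twice under the integral. The score at $\theta^*$ is the conditional expectation, given the observed data, of the complete-data score

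$$\Big(\sum_j\lambda'_{ij}x_{ij},\ \partial_\psi\log g_i(U_i;\psi^*)\Big).$$

It has mean zero. By Jensen's inequality and Assumption 1, its two blocks have fourth moments $O(m_i^2)$ and $O(1)$.

The complete-data score satisfies the information identity by Assumption 1. Taking expectations in the formula of Louis (1982),

$$-\partial_\theta^2\log\pi_i=\mathrm E(-\partial_\theta^2\ell_i\mid\text{data})-\operatorname{Var}(\partial_\theta\ell_i\mid\text{data}),$$

shows that the observed score does too. Since $\sum_im_i^2/n^2\to0$ and $M/\sqrt{nM}\to0$, Lyapunov's theorem and Eq. (8) give

$$\big(n^{-1/2}\partial_\beta\log\pi(\theta^*),\ M^{-1/2}\partial_\psi\log\pi(\theta^*)\big)\Rightarrow\mathrm N\{0,\operatorname{diag}(I_\beta,I_\psi)\}.\tag{9}$$

*Consistency.* The main term in the first line of Eq. (7) is a Schur complement. It is always positive semidefinite, and on $\mathcal E_i$ it is at least $cm_ie^{-C|U_i|}I$ by Lemma 1(b). The remainders sum to $O_p(M)=o_p(n)$. Applying Lemma 3 to $1_{\mathcal E_i}e^{-C|U_i|}$, we find that $-\partial_\beta^2\mathcal L\succeq cnI$ throughout $\Theta$ with probability tending to one.

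Eq. (7) gives $\sup_\Theta\|\partial_\beta\partial_\psi\mathcal L\|=O_p(M)$. With Eqs. (6) and (9), this implies $\sup_\psi|\partial_\beta\mathcal L(\beta^*,\psi)|=O_p(\sqrt n+M)$. By strong concavity, the maximizing $\beta$ is within $O_p(n^{-1/2}+M/n)$ of $\beta^*$, and

$$\sup_{\beta,\psi}\{\mathcal L(\beta,\psi)-\mathcal L(\beta^*,\psi)\}=O_p(1+M^2/n)=o_p(M).$$

Now integrate the second line of Eq. (7), with $\nu=1$, from $\psi^*$ to $\psi$. By Lemma 1(b,c), Assumption 3 and the law of large numbers,

$$M^{-1}\{\mathcal L(\beta^*,\psi)-\mathcal L(\theta^*)\}\to\mathrm E\log\frac{g(U;\psi)}{g(U;\psi^*)}$$

in probability, uniformly in $\psi$. The limit is continuous and has its unique maximum at $\psi^*$. Both $\hat\theta$ and $\tilde\theta$ are therefore consistent, and both are stationary points with probability tending to one. By Eqs. (8) and (9),

$$\big(\sqrt n(\hat\beta-\beta^*),\ \sqrt M(\hat\psi-\psi^*)\big)\Rightarrow\mathrm N\{0,\operatorname{diag}(I_\beta^{-1},I_\psi^{-1})\}.\tag{10}$$

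*Comparing the estimators.* Let $e=\sum_ie_i$. Subtracting the two score equations gives $\bar J(\tilde\theta-\hat\theta)=\partial_\theta e(\tilde\theta)$, where $\bar J$ is the average of $-\partial_\theta^2\log\pi$ along the segment from $\hat\theta$ to $\tilde\theta$. Block elimination, using Eq. (8) and $M/n\to0$, yields

$$\begin{aligned}
n(\tilde\beta-\hat\beta)&=\{I_\beta^{-1}+o_p(1)\}\big\{\partial_\beta e(\tilde\theta)+O_p(|\partial_\psi e(\tilde\theta)|)\big\},\\
\tilde\psi-\hat\psi&=\{I_\psi^{-1}+o_p(1)\}\big[M^{-1}\partial_\psi e(\tilde\theta)-\{I_{\psi\beta}+o_p(1)\}(\tilde\beta-\hat\beta)\big].
\end{aligned}\tag{11}$$

By Eq. (6) and Lemma 1(c), $\sup_\Theta|\partial_\beta e|=O_p(S_r)$ and $\sup_\Theta|\partial_\psi e|=O_p(S_{r+1})$. Since $S_{r+1}\le S_r$ and $S_r/n=\tau_MS_{r+1}/M$, part (a) follows. By Eq. (8) applied to $\tilde\pi$, the rescaled AQ standard errors converge to the standard deviations in Eq. (10). This gives part (b). □

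### B.4 Proof of Theorem 2

*Step 1: the expansion.* Put $\kappa_\nu(u,\beta)=\mathrm E_x\,b^{(\nu)}(x^{\mathrm T}\beta+u)$. In this subsection, $F(u,\beta,\Lambda)$ denotes the function of Appendix B.1 with empirical averages replaced by expectations. It is computed from

$$T_\nu(\zeta)=\frac{\rho_\nu\zeta^\nu}{\nu!},\qquad \rho_\nu=\frac{\kappa_\nu}{(\kappa_2+\Lambda)^{\nu/2}}.$$

We evaluate $F$ and its derivatives at $\Lambda=0$, and define

$$\varphi=\frac{\partial_uF}{\kappa_2},\qquad D=\partial_\beta F-\varphi\,\partial_\beta\kappa_1.$$

By Eq. (4) and Lemma 2, the following quantities are stable, with the stated limits evaluated at $(U,\theta^*)$:

$$m^r\partial_\beta e_i\to D,\qquad m^{r+1}\partial_\gamma e_i\to\frac{z\varphi}{\sigma^2},\qquad m^{r+1}\partial_{\sigma^2}e_i\to\frac{(U-\gamma^{\mathrm T}z)\varphi-\partial_\Lambda F}{\sigma^4}.$$

Let $a_\beta$ be the expectation of the first limit, and let $a_\psi$ collect the expectations of the other two. Since $\min_im_i\to\infty$, Lemma 3 applies with weights $m_i^{-r}/S_r$ and $m_i^{-r-1}/S_{r+1}$. It gives

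$$\partial_\beta e(\tilde\theta)=S_r\{a_\beta+o_p(1)\}+O_p(S_{2r}^{1/2}),\qquad \partial_\psi e(\tilde\theta)=S_{r+1}\{a_\psi+o_p(1)\}+O_p(S_{2r+2}^{1/2}).$$

Here $S_{r+1}=o(S_r)$, and both square roots are $o(\sqrt M)$. For equal group sizes, they are also $o(S_r)$ and $o(S_{r+1})$ respectively. Substitution in Eq. (11) proves the expansions in (a), with $\tau=\lim\tau_M$ and

$$B_\beta=I_\beta^{-1}a_\beta,\qquad B_\psi=I_\psi^{-1}(a_\psi-\tau I_{\psi\beta}B_\beta).$$

*Step 2: analyticity.* We now drop the stars and regard these vectors as functions on the connected open set of all $(\beta,\gamma,\sigma^2)$ with $\sigma^2>0$.

The ratio $b'''/b''$ is bounded in a complex strip around the real line. Hence $b''(\eta+\mathrm is)/b''(\eta)$ is within $1/2$ of $1$ for all real $\eta$ and all sufficiently small $|s|$. Since $x$ is bounded, $|\kappa_2(u,\beta)|\ge ce^{-|u|}$ for real $u$ and complex $\beta$ near any given real value. Each $b^{(\nu)}$ with $\nu\ge1$ is bounded in the strip.

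The integrands defining $a_\beta$, $a_\psi$ and the information matrices are therefore holomorphic in $\theta$ and grow at most exponentially in $u$, locally uniformly. They are integrated against a Gaussian density, so $B_\beta$ and $B_\psi$ are real-analytic.

A real-analytic function that is not identically zero has a closed null zero set. It thus suffices to show that no coordinate vanishes identically. We use completeness of the Gaussian location family: if $h$ is continuous with at most exponential growth, and $\mathrm Eh(\mu+\sigma N)=0$ for all $\mu$ with $N\sim\mathrm N(0,1)$, then $h\equiv0$.

*Step 3: the function $F$ at $\beta=0$.* The polynomial $P_{2r}$ is the sum of the terms

$$\prod_{\nu\ge3}\frac{(-\rho_\nu\zeta^\nu/\nu!)^{l_\nu}}{l_\nu!},\qquad\sum_\nu(\nu-2)l_\nu=2r.$$

Such a term has degree $6r-2\sum_\nu(\nu-3)l_\nu$. It contributes to $F$ only if this degree is at least $2k$, and $2k\ge6r-4$. Hence $F$ is a linear combination of

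$$\rho_3^{2r},\qquad\rho_3^{2r-2}\rho_4,\qquad\rho_3^{2r-4}\rho_4^2,\qquad\rho_3^{2r-3}\rho_5,\tag{12}$$

which come from degrees $6r$, $6r-2$, $6r-4$ and $6r-4$. Terms with a negative exponent, or from a degree below $2k$, are absent.

Let $j=\min(3r-k,r)$. The coefficient of $\rho_3^{2r-2j}\rho_4^j$ is nonzero. For $k\ge2$ this term comes from degree $2k$, and applying the rule to the square of the $k$th monic Hermite polynomial gives $\operatorname{Err}(\zeta^{2k})=-k!$. For $k=1$ it comes from $\operatorname{Err}(\zeta^4)=-3$.

At $\beta=0$ we have $\kappa_\nu=b^{(\nu)}(u)$, and

$$b''(u)=\frac14-\frac{u^2}{16}+\frac{u^4}{96}+O(u^6).\tag{13}$$

Thus $\rho_3$ and $\rho_5$ are odd with simple zeros at $u=0$, while $\rho_4$ is even with $\rho_4(0)=-2$. The function $F_0(u)=F(u,0,0)$ is therefore even. Among the terms of (12) that are present, $\rho_3^{2r-2j}\rho_4^j$ vanishes to strictly the lowest order. So $F_0$ vanishes at zero to order exactly $2r-2j$.

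Moreover, $F_0$ is not constant. This is immediate if $j<r$, and the remaining cases are $k=1,2,4$. As $u\to-\infty$, $b^{(\nu)}(u)\sim e^u$, so $e^{ru}F_0(u)$ tends to the value of $\operatorname{Err}(P_{2r})$ with all $\rho_\nu=1$. The three values are

$$\begin{aligned}
k=1:&\quad-\frac{15}{72}+\frac{3}{24}=-\frac1{12},\\
k=2:&\quad-\frac{14}{72}+\frac{2}{24}=-\frac19,\\
k=4:&\quad-\frac{7992}{31104}+\frac{504}{1728}-24\Big(\frac1{1152}+\frac1{720}\Big)=-\frac7{360}.
\end{aligned}$$

For the last line, the four nodes satisfy $\zeta^4=6\zeta^2-3$. The rule's moments of orders $8,10,12$ are therefore $81,441,2403$, against the Gaussian moments $105,945,10395$. In all three cases $F_0$ is unbounded.

*Step 4: the coordinates of $B_\beta$.* Let $V=\operatorname{Var}(x)$, which is positive definite. Regarding $F$ as a function of the $\kappa_\nu$, the chain rule gives

$$D=\sum_{\nu=2}^5\frac{\partial F}{\partial\kappa_\nu}\Big\{\operatorname{Cov}_x(x,b^{(\nu+1)})-\frac{\kappa_{\nu+1}}{\kappa_2}\operatorname{Cov}_x(x,b'')\Big\},$$

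where the derivatives of $b$ are evaluated at $x^{\mathrm T}\beta+u$. Hence $D=0$ and $\partial_\beta D=Vh(u)$ at $\beta=0$, where

$$h=\mathcal DF,\qquad\mathcal D=\sum_{\nu=2}^5\Big(b^{(\nu+2)}-\frac{b^{(\nu+1)}b'''}{b''}\Big)\frac{\partial}{\partial\kappa_\nu},$$

evaluated at $\kappa_\nu=b^{(\nu)}(u)$. At $\beta=0$ we also have $I_\beta=V\,\mathrm Eb''(U)$. Therefore

$$B_\beta=\frac{\mathrm Eh(U)}{\mathrm Eb''(U)}\,\beta+O(|\beta|^2).\tag{14}$$

By Eq. (13), as $u\to0$ the ratio $\mathcal D\kappa_\nu/\kappa_\nu$ tends to $-1/2$, $-3/2$ and $-2$ for $\nu=2,3,4$. For $\nu=5$ it stays bounded, because the numerator is odd and the denominator has a simple zero. Consequently

$$\frac{\mathcal D\rho_3}{\rho_3}\to-\frac34,\qquad\frac{\mathcal D\rho_4}{\rho_4}\to-1,\qquad\frac{\mathcal D\rho_5}{\rho_5}=O(1).$$

Thus $\mathcal D$ multiplies each term of (12) by a factor that is bounded near zero. The term of lowest order dominates, and

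$$\frac{h(u)}{F_0(u)}\to-\frac34(2r-2j)-j=-\frac{3r-j}{2}\ne0.$$

So $h\not\equiv0$. By completeness, $\mathrm Eh(U)\ne0$ for some $\gamma=(\mu,0,\dots,0)$. Eq. (14) then shows that no coordinate of $B_\beta$ vanishes identically.

*Step 5: the coordinates of $B_\psi$.* Set $\beta=0$, so that $B_\beta=0$ and $B_\psi=I_\psi^{-1}a_\psi$. By Step 3, $\varphi=F_0'/b''$ is odd and not identically zero, and hence $\varphi'\not\equiv0$. By completeness, neither $\Phi(\mu)=\mathrm E\varphi(\mu+\sigma N)$ nor $\Phi'$ vanishes identically.

The matrix $I_\psi$ is block diagonal, with $\gamma$-block $\sigma^{-2}\mathrm Ezz^{\mathrm T}$. Writing $\gamma=(\mu,\gamma_2)$, the $\gamma$-part of $B_\psi$ is

$$(\mathrm Ezz^{\mathrm T})^{-1}\mathrm E\{z\,\Phi(\gamma^{\mathrm T}z)\}=\big(\Phi(\mu),\ \Phi'(\mu)\gamma_2\big)+O(|\gamma_2|^2).$$

None of its coordinates vanishes identically.

At $\gamma_2=0$, Gaussian integration by parts shows that the variance coordinate is a nonzero multiple of $\mathrm E\{(\sigma^2\varphi'-\partial_\Lambda F)(\mu+\sigma N)\}$. If this vanished for all $\mu$ and $\sigma$, completeness would give $\sigma^2\varphi'=\partial_\Lambda F$ for every $\sigma^2$. Neither $\varphi'$ nor $\partial_\Lambda F$ depends on $\sigma$, so this would force $\varphi'\equiv0$, a contradiction. We take $\mathcal N$ to be the union of the zero sets of all coordinates of $B_\beta$ and $B_\psi$.

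*Step 6: coverage.* Let $\theta^*\notin\mathcal N$, fix a coordinate of $\beta$, and pass to a subsequence along which $S_r/\sqrt n\to t\in[0,\infty]$. If $t$ is finite, part (a) and Eqs. (8) and (10) show that the Wald statistic converges to a normal variable with unit variance and mean a nonzero multiple of $t$. If $t=\infty$, its absolute value diverges in probability. The limiting coverage is therefore nominal if $t=0$, strictly smaller if $t>0$, and zero if $t=\infty$. The argument for $\psi$ is identical. □

### B.5 Verification of Remarks 3 and 4

In the Poisson random intercept model, $J_\xi$ depends on $(u,\beta)$ only through $u+\log\sum_je^{x_j^{\mathrm T}\beta}$. By Eq. (4), the total derivative of this quantity in $\beta$ at the mode is

$$\frac{\sum_j\hat w_jx_j}{\sum_j\hat w_j}\cdot\frac{\Omega}{H}=O(K/m).$$

Lemma 2 gives $\partial_\beta e_i=O(K^Cm^{-r-1})$, and Eq. (11) gives the rate in Remark 3.

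In the logistic model with $k=1$, $F=\rho_4/8-5\rho_3^2/24$. Write $w=b''(u)$. The identities

$$(b''')^2=w^2(1-4w),\quad b^{(4)}=w(1-6w),\quad b^{(5)}=b'''(1-12w),\quad b^{(6)}=w(1-30w+120w^2)$$

give $\mathcal D(\rho_3^2)=24w-6$ and $\mathcal D\rho_4=48w-10$. Hence $h=b''$, and Remark 4 follows from Eq. (14). □
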